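\documentclass[12pt,letterpaper]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,algorithm,algpseudocode,natbib}
\bibpunct[, ]{(}{)}{,}{a}{}{,}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\def\P{\mathbb{P}}
\def\E{\mathbb{E}}
\def\R{\mathbb{R}}
\def\B{\mathbb{B}}
\def\X{\mathcal{X}}
\def\EC{\operatorname{EC}}
\def\tr{\operatorname{tr}}
\def\eps{\varepsilon}
\def\la{\langle}
\def\ra{\rangle}
\def\wh{\widehat}
\def\sn{\mathsf{n}}
\def\sg{\mathsf{g}}

\begin{document}
\title{The Minimax Sample Complexity of Chance-Constrained Programming with Elliptical Distribution Ambiguity}
\author{Claude}
\date{Autonomous unpublished manuscript}
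\maketitle

\begin{abstract}
We determine how much data a decision maker saves by knowing that the uncertainty is elliptical, when its location, shape and radial distribution are all unknown. Without structural information, a chance-constrained program with $d$ decision variables and violation level $\eps$ requires at least of order $d/\eps$ observations. We show that for constraints that are quasi-convex in the random vector, elliptical structure turns this product into a sum. In dimension $p$, the number of observations needed to find, with confidence $1-\delta$, a feasible decision that is optimal up to a relative margin $\gamma$ is of order
\[
\gamma^{-2}\big(\min\{p,d\}+\eps^{-1}\log(1/\delta)\big).
\]
The upper and lower bounds agree up to an absolute constant when $p\le d$, and up to logarithmic factors independent of $p$ otherwise. No density, moment or conditioning assumption is made, and the sample may be much smaller than $p$. The margin includes a dilation of the distribution by the factor $e^\gamma$. We prove that the product $d/\eps$ returns if this dilation is removed, or if ellipticity is weakened to central symmetry. The main tool is an extension of the Fefferman--Jodeit--Perlman inequality to convex sets without symmetry. It also shows that a single fitted elliptical distribution gives two-sided finite-sample guarantees for all convex chance constraints and, after a radial truncation, all nonnegative convex costs simultaneously.
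\end{abstract}

\section{Introduction}

Elliptical distributions are a standard model for dependent, heavy-tailed uncertainty. An elliptical vector in $\R^p$ has the form $\xi=\mu_0+r\Sigma_0^{1/2}u$, where $u$ is uniform on the unit sphere and the radius $r$ is independent of $u$ with an arbitrary distribution $P_0$. \citet{CX} recently formulated stochastic programming when $\mu_0$, $\Sigma_0$ and $P_0$ must all be learned from samples. Their composite Bayesian risk--distributionally robust optimization (CBR--DRO) model places a posterior on $(\mu_0,\Sigma_0)$ and an ambiguity set around the pseudo-radii $\|\Sigma^{-1/2}(\xi_i-\mu)\|$. They prove that the posterior is consistent, and they report gains over nonparametric methods when the sample size is comparable to $p$. Their work gives no out-of-sample guarantee for the decisions, so the question behind it remains: how much is elliptical structure worth to a decision maker?

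In this paper, we answer this question for chance-constrained programs, which include value-at-risk minimization. Here the cost of having no structure is well understood. With $d$ decision variables and violation level $\eps$, the scenario approach uses of order $d/\eps$ observations \citep{CC,CG08}. Sample average approximation and constraint discarding give near-optimality as well, with the same product dependence up to logarithms \citep{LA,CG11}. Several methods avoid the product. FAST \citep{CGC} and learning-based robust optimization \citep{HHL} certify feasibility with a validation sample of order $1/\eps$, but do not guarantee near-optimality in advance. \citet{LL} simulate scenarios from a fitted parametric family and obtain feasibility through a divergence ball. \citet{NS} and \citet{CDLS} reduce the number of scenarios by scaling, under concentration or tail assumptions. None of these results gives both feasibility and near-optimality, at a sample size below the product, when the radial distribution is arbitrary.

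Two challenges arise. The first is geometric. With of order $p$ observations, the shape matrix can be estimated in relative operator norm \citep{Tyler,FM,LR}. At this accuracy the fitted and true distributions can be mutually singular, so no divergence bound transfers probabilities between them. The classical substitute is the monotonicity theorem of \citet{Anderson} and \citet{FJP}, which requires a set symmetric about $\mu_0$. Constraint sets are rarely symmetric. \citet{Perlman} examines the difficulty of relaxing this requirement for elliptical distributions, and \citet{Fogarty} removes it for Gaussian distributions and sets of probability at least $1/2$.

The second challenge is statistical. When $p$ exceeds the sample size, the shape matrix cannot be estimated, and the pseudo-radii are not available. It is then unclear whether ellipticity helps at all.

The main contributions are as follows.
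\begin{itemize}
\item \textbf{Minimax sample complexity.} Theorem~\ref{thm:main} shows that the sample complexity is additive in $\min\{p,d\}$ and $1/\eps$. For small $\eps$, optimizing over all decisions therefore takes the same order of data as testing the feasibility of one. Proposition~\ref{prop:product} shows that both ellipticity and a dilation margin are needed.
\item \textbf{A comparison inequality without symmetry.} Theorem~\ref{thm:comp} compares the probabilities of an arbitrary convex set under two elliptical distributions, with a factor independent of the dimension and of the radial distribution. Theorem~\ref{thm:unif} deduces that the pseudo-radius distributions of \citet{CX} are accurate for all convex constraints and costs at once.
\item \textbf{Scenario generation in any dimension.} Algorithm~\ref{alg} recombines the radii and directions of about $d+1/\eps$ observations into about $d/\eps$ synthetic scenarios. Its guarantee, Theorem~\ref{thm:free}, does not depend on $p$.
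\end{itemize}

Section~\ref{sec:prel} collects preliminaries, and Section~\ref{sec:model} states the model and the main theorem. Sections~\ref{sec:fit} and~\ref{sec:alg} give the two procedures that attain the upper bound. Section~\ref{sec:app} specializes them to portfolios. All proofs are in Appendix~\ref{sec:proofs}.

\noindent\textbf{Notation.} We write $\|\cdot\|$ for the Euclidean and operator norms, $\|\cdot\|_{\rm F}$ for the Frobenius norm, $\preceq$ for the Loewner order, and $\B$ for the closed unit ball. The vector $u$ is uniform on the unit sphere and $g$ is standard Gaussian. The letters $c,C$ denote positive absolute constants that may change from line to line; constants with subscripts are fixed.

\section{Preliminaries}\label{sec:prel}

\subsection{Elliptical Distributions and Dilations}

Let $p\ge2$. For $\Sigma\succeq0$ and a distribution $R$ on $[0,\infty)$, let $Q=\EC(\mu,\Sigma,R)$ be the law of $\mu+r\Sigma^{1/2}u$, where $r\sim R$ is independent of $u$. This law is unchanged if $\Sigma^{1/2}$ is replaced by any square matrix $A$ with $AA^\top=\Sigma$. For $s\in\R$, the \emph{dilation} $Q^{(s)}$ is the law of $\mu+e^sr\Sigma^{1/2}u$.

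The \emph{violation probability} of a closed convex set $K$ is $V_Q(K)=1-Q(K)$. If $V_Q(K)<1/2$, then $\mu\in K$ by symmetry. If $\mu\in K$, then $V_{Q^{(s)}}(K)$ is nondecreasing in $s$.

The true distribution $P=\EC(\mu_0,\Sigma_0,P_0)$ is only assumed to satisfy $\Sigma_0\succ0$ and $P_0(\{0\})=0$. We denote this class by $\mathcal E_p$, and a median of $P_0$ by $\bar r$.

\subsection{Estimation of Location and Shape}\label{sec:pilot}

Split a sample into three equal parts. The differences $\Delta_i$ between the first two parts are elliptical with location $0$ and shape $\Sigma_0$, an observation used by \citet{Dumbgen}. Let $\wh\Sigma$ be their Tyler estimator, that is, the positive definite matrix of trace $p$ that equals the average of $p\Delta_i\Delta_i^\top/(\Delta_i^\top\wh\Sigma^{-1}\Delta_i)$. Set $\wh\Sigma=I$ if there is no unique such matrix. Let $\wh\mu$ minimize $\sum_i\|\wh\Sigma^{-1/2}(\xi_i-\mu)\|$, where the sum is over the third part. We call $(\wh\mu,\wh\Sigma)$ the \emph{pilot estimator}.

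\begin{proposition}\label{prop:pilot}
Let $P\in\mathcal E_p$, $0<\kappa\le c$, $t\ge1$ and $P_0([0,\rho])\ge2/5$. If $n\ge C(p+t)/\kappa^2$, then with probability at least $1-e^{-t}$ the pair $(\mu,\Sigma)=(\wh\mu,\wh\Sigma)$ satisfies
\begin{equation}\label{eq:U}
e^{-2\kappa}\Sigma_0\preceq\lambda\Sigma\preceq e^{2\kappa}\Sigma_0\ \text{ for some }\lambda>0,
\qquad \|\Sigma_0^{-1/2}(\mu-\mu_0)\|\le\kappa\rho/\sqrt p .
\end{equation}
\end{proposition}

The shape assertion is Theorem~1.1 of \citet{LR}: from $n\ge Cp/\kappa^2$ centered elliptical observations, Tyler's estimator has relative operator-norm error at most $\kappa$, up to scale, with probability at least $1-e^{-c\kappa^2n}$. We prove the location assertion in the appendix.

\section{Chance Constraints under Elliptical Distribution Ambiguity}\label{sec:model}

\subsection{The Decision Model}

We consider the program
\begin{equation}\label{eq:ccp}
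v(P,\eps)=\min\big\{f_0(x):\ x\in\X,\ \P_{\xi\sim P}(f(x,\xi)>0)\le\eps\big\},
\end{equation}
with $v(P,\eps)=+\infty$ if it is infeasible. Put $K_x=\{y\in\R^p:f(x,y)\le0\}$.

\begin{assumption}\label{ass}
The set $\X$ is a compact metric space, $f_0$ and $f$ are continuous, and $f(x,\cdot)$ is quasi-convex for each $x$.
\end{assumption}

Thus each $K_x$ is closed and convex. Any finite system of constraints that are convex in $\xi$ and must hold jointly is covered by taking their maximum. By Fatou's lemma $x\mapsto V_P(K_x)$ is lower semicontinuous, so a feasible program has a minimizer. We say that a program satisfying Assumption~\ref{ass} has \emph{complexity at most $d$} if one of the following holds:
\begin{itemize}
\item[(C)] $\X\subset\R^d$ is convex, and $f_0$ and all $f(\cdot,y)$ are convex;
\item[(V)] the family $\{K_x:x\in\X\}$ has Vapnik--Chervonenkis (VC) dimension at most $d$.
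\end{itemize}

A \emph{rule} is a possibly randomized map that takes $n$ i.i.d.\ observations from $P$ and either returns a decision or abstains.

\begin{definition}\label{def}
A rule \emph{succeeds with margin $\gamma$} if it returns $\hat x$ with
\[
V_P(K_{\hat x})\le\eps\qquad\text{and}\qquad f_0(\hat x)\le v(P^{(\gamma)},e^{-\gamma}\eps),
\]
or if it abstains and $v(P^{(\gamma)},e^{-\gamma}\eps)=+\infty$. The \emph{sample complexity} $n^*(p,d,\eps,\gamma,\delta)$ is the least $n$ such that every program of complexity at most $d$ has a rule that succeeds with probability at least $1-\delta$ for every $P\in\mathcal E_p$.
\end{definition}

Feasibility is required exactly. The margin enters only the cost benchmark, which is the optimal value for someone who knows $P$ and applies a safety factor $e^\gamma$ to the fluctuations and to the violation level.

\subsection{The Sample Complexity}

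\begin{theorem}\label{thm:main}
There are absolute constants $c,C>0$ and $\gamma_0\in(0,1]$ such that for all $p\ge2$, $d\ge1$, $\eps,\delta\in(0,1/10]$ and $\gamma\in(0,\gamma_0]$,
\[
\frac{c}{\gamma^2}\Big(\min\{p,d\}+\frac{t}{\eps}\Big)
\le n^*(p,d,\eps,\gamma,\delta)\le
\frac{C}{\gamma^2}\Big(\min\big\{p,\,(d+t)L^3\big\}+\frac{t}{\eps}\Big),
\]
where $t=\log(1/\delta)$ and $L=\log(1/(\eps\gamma))$. The lower bound holds already for Gaussian scale mixtures and a joint chance constraint with two linear inequalities.
\end{theorem}

The bounds agree up to an absolute constant if $p\le d+t/\eps$, or if $(d+t)L^3\le t/\eps$. From now on $\eps,\delta,\gamma,t,L$ are as in the theorem.

The next proposition identifies where the saving comes from. Part~(i) shows that slack in the violation level alone does not suffice. Part~(ii) shows that the margin does not help without ellipticity.

\begin{proposition}\label{prop:product}
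Let $\eps\le1/100$. In each of the following cases there is a program of type {\rm(C)} with $d$ variables that has the stated property.
\begin{enumerate}[label=(\roman*)]
\item Let $d=p(p+1)/2$. For every rule using $n\le d/(122\eps)$ observations there is $P\in\mathcal E_p$ with $v(P,0)<\infty$ such that, with probability at least $1/2$, the rule fails to return $\hat x$ with $V_P(K_{\hat x})\le\eps$ and $f_0(\hat x)\le v(P,0)$.
\item Let $p=2d$. For every rule using $n\le d/(80\eps)$ observations there is a distribution $P$, symmetric about $0$, for which the rule fails with probability at least $1/3$ for every margin $\gamma$. Here dilations are taken about $0$.
\end{enumerate}
\end{proposition}

\section{Construction of the Fitted Distribution}\label{sec:fit}

\subsection{A Comparison Inequality without Symmetry}

\begin{theorem}\label{thm:comp}
Let $Q_j=\EC(\mu,\Sigma_j,R)$ for $j=1,2$, where $0\preceq\lambda^{-2}\Sigma_2\preceq\Sigma_1\preceq\Sigma_2$ and $\lambda\ge1$. Then for every closed convex set $K$ containing $\mu$,
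\[
V_{Q_1}(K)\le\lambda\,V_{Q_2}(K).
\]
\end{theorem}

If $K$ is symmetric about $\mu$, the inequality holds with factor $1$ \citep{FJP}. In general a loss of order $\lambda-1$ is unavoidable. For $K=\{|y_1|\le y_2\}\subset\R^2$, $\mu=0$, $\Sigma_2=I$, $\Sigma_1=\operatorname{diag}(1,\lambda^{-2})$ and $r>0$, the ratio of the two violation probabilities is $1+\frac{2}{3\pi}(\lambda-1)+o(\lambda-1)$.

The proof starts from the divergence identity of \citet{FJP}. In their setting symmetry makes a gradient term vanish. We keep this term and show that it is bounded by the violation probability itself.

\subsection{Uniform Guarantees}

For a pair $(\mu,\Sigma)$, let $\wh P_{\mu,\Sigma}$ be the elliptical distribution with these parameters whose radial distribution is the empirical distribution of the pseudo-radii $\|\Sigma^{-1/2}(\xi_i-\mu)\|$, $i=1,\dots,n$. This is the nominal distribution of the inner problem in \citet{CX}. It does not depend on the scale of $\Sigma$.

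Without tail assumptions, no finite sample can bound the expectation of an unbounded cost. For expected costs we therefore truncate. Let $\widetilde P_{\mu,\Sigma}$ be defined like $\wh P_{\mu,\Sigma}$, with the pseudo-radii capped at their $\lceil2\eps n\rceil$-th largest value. Let $P_T$ be the law of $\mu_0+\min\{r,T\}\Sigma_0^{1/2}u$.

Throughout the rest of the paper, except in statements where it is a free parameter, $\kappa=c_\star\gamma$ for a small absolute constant $c_\star$. Let $\mathcal U$ be the set of pairs that satisfy \eqref{eq:U} with $\rho=\bar r$.

\begin{theorem}\label{thm:unif}
Let $P\in\mathcal E_p$ and $n\ge C\gamma^{-2}(p+t/\eps)$. With probability at least $1-\delta$, the pilot estimator belongs to $\mathcal U$, and there is $T$ with $P_0((T,\infty))\le3\eps$ such that the following hold for all $(\mu,\Sigma)\in\mathcal U$.
\begin{enumerate}[label=(\roman*)]
\item For every closed convex set $K$ and every $\alpha\in[\eps,1/10]$, with $Q=\wh P_{\mu,\Sigma}^{(\gamma/2)}$,
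\[
V_{P^{(\gamma)}}(K)\le e^{-\gamma}\alpha
\ \Longrightarrow\ V_{Q}(K)\le e^{-\gamma/2}\alpha
\ \Longrightarrow\ V_P(K)\le\alpha .
\]
\item For every convex $h:\R^p\to[0,\infty)$, with $Q=\widetilde P_{\mu,\Sigma}^{(\gamma/2)}$,
\[
\E_{P_T}[h]\le e^{\gamma/2}\,\E_Q[h]\le e^{\gamma}\,\E_{P^{(\gamma)}}[h].
\]
\end{enumerate}
\end{theorem}

By (i), solving \eqref{eq:ccp} under $\wh P^{(\gamma/2)}_{\wh\mu,\wh\Sigma}$ at level $e^{-\gamma/2}\eps$ succeeds with margin $\gamma$. This holds for all programs simultaneously, whatever their complexity, although the class of convex sets has infinite VC dimension.

\begin{remark}[Relation to CBR--DRO]
The outer terms in (ii) do not depend on $(\mu,\Sigma)$. Hence (ii) remains true when $\E_Q[h]$ is replaced by its mean, its conditional value-at-risk or its supremum, under any distribution of $(\mu,\Sigma)$ supported on $\mathcal U$. \citet{CX} note that maximizing over the parameters is a nonconcave problem. For nonnegative costs convex in $\xi$, one fitted distribution already obeys the same two-sided bound as that maximum.
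\end{remark}

\section{A Scenario Generation Method for High Dimensions}\label{sec:alg}

We now remove the dependence on $p$. With a large absolute constant $C_1$, put
\begin{gather*}
\ell=\log\frac1{\kappa\eps},\qquad m=\min\{p,\lceil C_1\ell/\kappa^2\rceil\},\\
k=\lceil\ell^2/\kappa^2\rceil,\qquad N=\lceil1/(\eps\kappa^2)\rceil,\qquad M=\lceil C(d\ell+t)\rceil .
\end{gather*}
Let $\Pi:\R^p\to\R^m$ keep the first $m$ coordinates.

\begin{algorithm}[ht]
\caption{Recombination of radii and directions}\label{alg}
\begin{algorithmic}[1]
\State Compute the pilot estimator $(\wh\nu,\wh S)$ in $\R^m$ from $\lceil C(\ell+t)/\kappa^2\rceil$ projected observations $\Pi\xi_i$. Define the seminorm $\sn(y)=\|\wh S^{-1/2}\Pi y\|$.
\State Let $\wh R$ be the empirical distribution of $\|\wh S^{-1/2}(\Pi\xi_i-\wh\nu)\|$ over $\lceil Ct/(\eps\kappa^2)\rceil$ new observations.
\For{each block $j=1,\dots,M$}
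\State Take $k$ new pairs $(\xi_i,\xi_i')$ and draw independent $\chi^2_p$ variables $\omega_i$. Set
\[
\Delta_i=\xi_i-\xi_i',\quad w_i=\frac1{\sn(\Delta_i)},\quad
\wh\mu_j=\frac{\sum_iw_i\xi_i}{\sum_iw_i},\quad
\wh\Sigma_j=\frac1k\sum_i\omega_iw_i^2\Delta_i\Delta_i^\top .
\]
\State Draw $N$ scenarios from $Q_j=\EC(\wh\mu_j,\wh\Sigma_j,\wh R)^{(\gamma/2)}$. The block \emph{accepts} a set if at most $e^{-\gamma/2}\eps N$ of these scenarios lie outside it.
\EndFor
\State Call $x$ \emph{admissible} if at least $M/2$ blocks accept $K_x$. Return an admissible $x$ of least cost, of least norm among these in case (C). Abstain if there is none.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:free}
Let $p\ge C_1\ell$ and $P\in\mathcal E_p$. For every program of complexity at most $d$, Algorithm~\ref{alg} succeeds with margin $\gamma$ with probability at least $1-\delta$. It uses at most $C\gamma^{-2}((d+t)L^3+t/\eps)$ observations.
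\end{theorem}

When $p>k$, every $Q_j$ is supported on a proper affine subspace, so it is a poor estimate of $P$. It nevertheless evaluates any \emph{fixed} convex set correctly, up to the margin, with probability $0.95$. The reason is that $m$ coordinates reveal almost every radius up to a common scale, and random combinations of $k$ directions behave like many nearly independent directions. Only the radial tail requires $1/\eps$ observations, and it is learned once for all decisions.

Three ingredients have precedents. \citet{EK} estimates radii through concentration of the Euclidean norm, under spectral conditions on $\Sigma_0$ that Step~1 makes unnecessary. Estimating a small set from a random subspace by hypercontractivity is the method of \citet{KR}. The majority vote is the median-of-means device of \citet{NY}.

\section{An Application to Portfolio Optimization}\label{sec:app}

Let $\xi$ be the vector of returns of $p$ assets. The quadratic shortfall $(\tau_0-x^\top\xi)_+^2$ studied by \citet{CX} is nonnegative and convex in each of $x$ and $\xi$. Let $\hat x$ minimize its expectation over the simplex under $\widetilde P^{(\gamma/2)}_{\wh\mu,\wh\Sigma}$, which is a convex program. On the event of Theorem~\ref{thm:unif},
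\[
\E_{P_T}\big[(\tau_0-\hat x^\top\xi)_+^2\big]\le e^\gamma\min_x\E_{P^{(\gamma)}}\big[(\tau_0-x^\top\xi)_+^2\big].
\]

Next, minimize a value-at-risk threshold $z$, in a compact interval, subject to $\P(-x^\top\xi>z)\le\eps$, over points of the simplex with at most $s$ nonzero weights. The constraint sets have VC dimension $O(s\log p)$. For fixed $\gamma$ and $\delta$, Theorem~\ref{thm:main} shows that $O(s\log p\,\log^3(1/\eps)+1/\eps)$ observations suffice.

\section{Concluding Remarks}

Under elliptical ambiguity, the rarity of the violation event and the complexity of the decision are paid for separately. Three limitations remain. First, the logarithmic gap in Theorem~\ref{thm:main} for $d$ much smaller than $p$ is not closed, and the constants have not been optimized. Second, our results count observations. The final chance-constrained problem is in general nonconvex, as it is when $P$ is known. Third, the minimax lower bound concerns chance constraints. For expected costs we prove only the upper bound of Theorem~\ref{thm:unif}(ii).

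\appendix
\numberwithin{equation}{section}
\section{Lemmas and Proofs}\label{sec:proofs}

We use standard concentration inequalities, the contraction principle and the VC inequality as in \citet{Vershynin}. The constant $c_\star$ is chosen last. Constants in expressions such as $C\kappa$ do not depend on it, so we may assume that $C\kappa$ is a small multiple of $\gamma$ and that $\ell$ is large. Put $\tau=e^{-5\ell}$. Then $k\tau$ and $\tau/(\kappa\eps)$ are as small as we wish.

\subsection{Lemmas}

\begin{lemma}\label{lem:ball}
Let $Q=\EC(0,I,R)$ with $R([\rho,\infty))\ge2/5$ and $\rho>0$. Every closed convex $K$ with $V_Q(K)\le1/8$ contains $a\B$, where $a=\rho/(8\sqrt p)$.
\end{lemma}
\begin{proof}
The density of $\sqrt p\,u_1$ is at most $1$ on $[0,1]$ for every $p\ge2$. Hence
\begin{equation}\label{eq:u1}
\P\big(u_1\ge1/(8\sqrt p)\big)\ge3/8 .
\end{equation}
If $K$ misses a point of $a\B$, separation gives a unit vector $v$ with $K\subset\{y:\la v,y\ra<a\}$. Then $V_Q(K)\ge\frac25\cdot\frac38>\frac18$.
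\end{proof}

\begin{lemma}\label{lem:ratio}
Let $R_n$ be the empirical distribution of $n\ge Ct/(\eps\kappa^2)$ draws from a distribution $R$ on $[0,\infty)$. With probability at least $1-\delta/4$, every open or closed upper half-line $J$ satisfies
\begin{equation}\label{eq:ratio}
|R_n(J)-R(J)|\le\kappa\max\{R(J),\eps\}.
\end{equation}
On this event, every nondecreasing $H$ with values in $[0,1]$ satisfies
\begin{equation}\label{eq:ratioH}
|\E_{R_n}H-\E_RH|\le\kappa(\E_RH+\eps).
\end{equation}
\end{lemma}
\begin{proof}
By the quantile transform it suffices to treat the uniform empirical distribution function $U_n$. The process $U_n(a)/a$ is a reverse martingale on $[\eps,1]$, and $(U_n(a)-a)/(1-a)$ is a martingale on $[0,\eps]$ \citep{SW}. Apply Doob's inequality to their exponentials. In both ranges, the probability of a violation is at most the Chernoff bound for the event $|U_n(\eps)-\eps|\ge\kappa\eps(1-\eps)$, which is $2e^{-cn\eps\kappa^2}$. Integrating \eqref{eq:ratio} over the superlevel sets of $H$ gives \eqref{eq:ratioH}.
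\end{proof}

The next lemma uses Theorem~\ref{thm:comp}, whose proof relies on none of the lemmas.

\begin{lemma}\label{lem:pert}
Let $0<\kappa\le c$, $\rho>0$ and $\beta=\kappa\rho/\sqrt p$. Let $Q_j=\EC(\mu_j,\Sigma_j,R_j)$, $j=1,2$, satisfy
\[
0\prec e^{-2\kappa}\Sigma_2\preceq\Sigma_1\preceq e^{2\kappa}\Sigma_2,\qquad
\|\Sigma_2^{-1/2}(\mu_1-\mu_2)\|\le\beta,\qquad R_2([\rho,\infty))\ge2/5 .
\]
Suppose that the radii can be coupled so that $r_1\le e^\kappa(r_2+\beta)$. Then for $s\ge C\kappa$:
\begin{enumerate}[label=(\roman*)]
\item $V_{Q_1^{(-s)}}(K)\le e^{2\kappa}V_{Q_2}(K)$ for every closed convex $K$ with $V_{Q_2}(K)\le1/8$;
\item $\E_{Q_1^{(-s)}}[h]\le e^{C\kappa}\E_{Q_2}[h]$ for every convex $h\ge0$.
\end{enumerate}
\end{lemma}
\begin{proof}
By an affine change of variables, take $\mu_2=0$ and $\Sigma_2=I$. Put $a=\rho/(8\sqrt p)$, $\eta=2\beta/a=16\kappa$ and $B=e^{-\kappa}\Sigma_1^{1/2}$, so that $e^{-2\kappa}I\preceq B\preceq I$. Choose $C$ so that $e^{-s}\le(1-\eta)e^{-2\kappa}$. A vector with law $Q_1^{(-s)}$ is then $Y=\mu_1+(1-\eta)r''Bu$, with $0\le r''\le r_2+\beta$. Setting $r'=\min\{r'',r_2\}$, we obtain
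\[
Y=(1-\eta)\,r'Bu+\eta z,\qquad\|z\|\le2\beta/\eta=a .
\]

Part (i). By Lemma~\ref{lem:ball}, $K$ contains $0$ and $z$. So $r_2Bu\in K$ implies $Y\in K$. Theorem~\ref{thm:comp} gives $\P(r_2Bu\notin K)\le e^{2\kappa}V_{Q_2}(K)$.

Part (ii). We may assume $\E_{Q_2}[h]<\infty$. By Markov's inequality and Lemma~\ref{lem:ball}, $h\le8\E_{Q_2}[h]$ on $a\B$. Given the radii, $r'B$ is $r_2$ times a contraction, and every contraction is a convex combination of orthogonal matrices. Thus $\E h(r'Bu)\le\E h(r_2u)$. By convexity, $\E h(Y)\le(1+7\eta)\E_{Q_2}[h]$.
\end{proof}

The following is a second-moment version of the sampling argument of \citet{KR}.

\begin{lemma}\label{lem:var}
Let $h:\R^p\to[0,1]$ be measurable and $\alpha=\E h(g)$. Let $G$ be a $p\times k$ standard Gaussian matrix, let $a$ be uniform on the unit sphere of $\R^k$, and put $Z=\E_a h(Ga)$. Then $\E Z=\alpha$ and $\operatorname{Var}Z\le C\kappa^2\max\{\alpha,\eps\}^2$.
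\end{lemma}
\begin{proof}
Let $a'$ be an independent copy of $a$. Given $a$ and $a'$, the vectors $Ga$ and $Ga'$ are standard Gaussian with correlation $z=\la a,a'\ra$. So $\E Z=\alpha$. By the Hermite expansion, $\E Z^2=\E\Gamma(z)$, where $\Gamma(z)=\sum_{j\ge0}b_jz^j$, $b_j\ge0$ and $b_0=\alpha^2$.

Put $\bar\alpha=\max\{\alpha,\eps\}\ge e^{-\ell}$. For $0\le z\le1$, hypercontractivity \citep{Nelson} gives
\[
\Gamma(z)\le\|h\|_{L^{1+z}}^2\le\bar\alpha^{2/(1+z)}\le\bar\alpha^{2-2z}\le\bar\alpha^2e^{2\ell z}.
\]
The sum $\sum_{j\ge2}b_j|z|^j$ is at most $(\ell z)^2\Gamma(1/\ell)$ if $|z|\le1/\ell$, and at most $\Gamma(|z|)$ otherwise. In both cases it is at most $\bar\alpha^2(\ell z)^2e^{2+2\ell|z|}$. Now $\E z=0$, $\E z^4\le3/k^2$ and $\E e^{4\ell|z|}\le2e^{8\ell^2/k}$. The Cauchy--Schwarz inequality yields $\operatorname{Var}Z\le C\bar\alpha^2\ell^2/k\le C\kappa^2\bar\alpha^2$.
\end{proof}

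\begin{lemma}\label{lem:radius}
Let $p\ge C_1\ell$. With probability at least $1-\delta/4$, the output of Step~1 of Algorithm~\ref{alg} satisfies, after $\wh S$ is multiplied by a suitable positive scalar,
\begin{equation}\label{eq:radius}
\P_u\big(\sn(\Sigma_0^{1/2}u)\notin[e^{-\kappa},e^\kappa]\big)\le\tau,
\qquad\|\wh S^{-1/2}(\wh\nu-\Pi\mu_0)\|\le\kappa\bar r/\sqrt\ell .
\end{equation}
\end{lemma}
\begin{proof}
Put $S=\Pi\Sigma_0\Pi^\top$ and $O=S^{-1/2}\Pi\Sigma_0^{1/2}$, so that $OO^\top=I_m$. The law of $\Pi\xi$ belongs to $\mathcal E_m$, with shape $S$ and radius $r\|Ou\|$. Since $\E\|Ou\|^2=m/p$, this radius is at most $\rho=3\bar r\sqrt{m/p}$ with probability at least $\frac12\cdot\frac89>\frac25$.

Apply Proposition~\ref{prop:pilot} in $\R^m$ with accuracy $\kappa_0=c_2\kappa\sqrt{m/\ell}$. This is allowed when $c_2$ is small in terms of $C_1$. As $m\ge\ell$, it requires $C(m+t)/\kappa_0^2\le C(\ell+t)/\kappa^2$ observations. After a first rescaling,
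\[
S^{1/2}\wh S^{-1}S^{1/2}=I+E,\qquad\|E\|\le3\kappa_0,\qquad
\|\wh S^{-1/2}(\wh\nu-\Pi\mu_0)\|\le6\kappa_0\bar r/\sqrt p .
\]
We have $\sn(\Sigma_0^{1/2}u)^2=u^\top Hu$ with $H=O^\top(I+E)O$ and $\tr H\ge m/2$. Let $H_0=H-(\tr H/p)I$. Put $\theta=\kappa_0$ if $m=p$, and $\theta=1$ otherwise. In the first case $O^\top O=I$, so in both cases $\|H_0\|\le C\theta$ and $\|H_0\|_{\rm F}\le C\theta\sqrt m$.

Write $u=g/\|g\|$. By the Hanson--Wright inequality and $p\ge C_1\ell$, with probability at least $1-\tau$ we have $|g^\top H_0g|\le C\theta\sqrt{m\ell}$ and $\|g\|^2\ge p/2$. Then
\[
\Big|\frac{p\,u^\top Hu}{\tr H}-1\Big|\le C\theta\sqrt{\ell/m}\le C\max\{c_2,C_1^{-1/2}\}\,\kappa\le\kappa .
\]
Finally, multiply $\wh S^{-1/2}$ by $(p/\tr H)^{1/2}\le\sqrt{2p/m}$. This gives the first claim, and the location error becomes at most $9\kappa_0\bar r/\sqrt m=9c_2\kappa\bar r/\sqrt\ell$.
\end{proof}

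Rescaling $\wh S$ does not change any $Q_j$, because the effects on $\wh R$ and $\wh\Sigma_j$ cancel. We call Steps~1 and~2 \emph{good} if \eqref{eq:radius} holds and $\wh R$ satisfies \eqref{eq:ratio} with respect to the law of
\[
\hat r=\|\wh S^{-1/2}(\Pi\xi-\wh\nu)\|,\qquad\xi\sim P .
\]
This has probability at least $1-\delta/2$.

\begin{lemma}\label{lem:block}
Let $p\ge C_1\ell$, and condition on good outcomes of Steps~1 and~2. Fix a block $j$ and a closed convex $K$ with $V_{P^{(-1)}}(K)\le1/10$. With probability at least $0.95$,
\[
e^{-C\kappa}V_{P^{(\gamma/2-C\kappa)}}(K)-C\kappa\eps\le V_{Q_j}(K)\le e^{C\kappa}V_{P^{(\gamma/2+C\kappa)}}(K)+C\kappa\eps .
\]
\end{lemma}
\begin{proof}
We change coordinates, transporting $\sn$ along, so that $\mu_0=0$ and $\Sigma_0=I$. By Lemma~\ref{lem:ball}, $0$ is an interior point of $K$. Let $\sg$ be the gauge of $K$, so that $K=\{\sg\le1\}$. Let $|y|_K=\max\{\sg(y),\sg(-y)\}$, which is a seminorm.

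\underline{Step 1: the size of $|u|_K$.} By symmetry $\P(r|u|_K>e)\le1/5$. By independence, $\P(|u|_K>e/\bar r)\le2/5$. Let $b$ be the Lipschitz constant of $|\cdot|_K$. There is a unit vector $v$ with $|y|_K\ge b|\la v,y\ra|$ for all $y$, so \eqref{eq:u1} gives $b\le8e\sqrt p/\bar r$. Concentration on the sphere about the median now yields
\begin{equation}\label{eq:semi}
\E|u|_K\le C/\bar r,\qquad\P\big(|u|_K>C\sqrt\ell/\bar r\big)\le\tau .
\end{equation}

\underline{Step 2: the location.} Write $\xi_i=r_iu_i$, $\xi_i'=r_i'u_i'$ and $\theta_i=\Delta_i/\|\Delta_i\|$. Each $\theta_i$ is uniform on the sphere. Let $A_i$ be the event that $\sn(\theta_i)\in[e^{-\kappa},e^\kappa]$ and $|\la u_i,u_i'\ra|\le1/2$. Then $\P(A_i)\ge1-2\tau$. On $A_i$ we have $\|\Delta_i\|\ge\sqrt3\,r_i/2$, hence $w_ir_i\le3$.

Both $A_i$ and $w_i$ are unchanged when $(u_i,u_i')$ is replaced by $(-u_i,-u_i')$. The contraction principle and the spherical symmetry of $\sum_iu_i$ therefore give
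\[
\E\Big|\sum_i\mathbf 1_{A_i}w_ir_iu_i\Big|_K\le3\,\E\Big|\sum_iu_i\Big|_K
=3\,\E\Big\|\sum_iu_i\Big\|\;\E|u|_K\le C\sqrt k/\bar r .
\]
The independent events $A_i\cap\{r_i,r_i'\le\bar r\}$ have probability at least $1/5$ and imply $w_i\ge1/(4\bar r)$. So $\sum_iw_i\ge k/(40\bar r)$ except with probability $e^{-ck}$. By Markov's inequality, with probability at least $0.98$ all the $A_i$ hold and
\begin{equation}\label{eq:loc}
|\wh\mu_j|_K\le C/\sqrt k\le C\kappa .
\end{equation}

\underline{Step 3: the shape.} The vectors $g_i=\sqrt{\omega_i}\,\theta_i$ are independent standard Gaussians. Let $G$ have these columns and put $W=GG^\top/k$. Since $\wh\Sigma_j=k^{-1}\sum_ig_ig_i^\top/\sn(\theta_i)^2$, on $\bigcap_iA_i$ we have
\begin{equation}\label{eq:W}
e^{-2\kappa}W\preceq\wh\Sigma_j\preceq e^{2\kappa}W .
\end{equation}
For a fixed unit vector $u$, the variable $k\|W^{1/2}u\|^2$ is $\chi^2_k$. Thus $\|W^{1/2}u\|\notin[e^{-\kappa},e^\kappa]$ with probability at most $2e^{-ck\kappa^2}\le\tau$. By Fubini's theorem and Markov's inequality, with probability at least $0.99$,
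\begin{equation}\label{eq:Wnorm}
\P_u\big(\|W^{1/2}u\|\notin[e^{-\kappa},e^\kappa]\big)\le100\tau\le\kappa\eps .
\end{equation}

\underline{Step 4: a chain of comparisons.} Hold the block fixed. Let $\tilde r\sim\wh R$, let $u$ be independent of the radii, and define
\begin{gather*}
Y_0=ru,\qquad Y_1=\hat ru,\qquad Y_2=\tilde ru,\\
Y_3=\tilde r\,\frac{W^{1/2}u}{\|W^{1/2}u\|},\qquad Y_4=\tilde rW^{1/2}u,\qquad Y_5=\tilde r\,\wh\Sigma_j^{1/2}u .
\end{gather*}
The functions $v_i(s)=\P(e^s\sg(Y_i)>1)$ are nondecreasing. We claim that for adjacent indices $i,i'$, in either order, and $|s|\le1$,
\begin{equation}\label{eq:chain}
v_i(s)\le e^{C\kappa}v_{i'}(s+C\kappa)+C\kappa\eps .
\end{equation}
For the pair $(2,3)$ the claim holds with probability at least $0.99$ for each fixed $s$. For the other pairs it holds for all $s$, given \eqref{eq:W} and \eqref{eq:Wnorm}.
\begin{itemize}
\item Pair $(0,1)$. Take $r$ and $\hat r$ from the same observation, and let $\beta=\kappa\bar r/\sqrt\ell$. By \eqref{eq:radius} and \eqref{eq:semi}, outside an event of probability $2\tau$ we have $\hat r\le e^\kappa(r+\beta)$, $r\le e^\kappa(\hat r+\beta)$ and $\beta\sg(u)\le C\kappa$. Then $\sg(Y_i)\le e^\kappa\sg(Y_{i'})+C\kappa$ in both orders.
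\item Pair $(1,2)$. Apply \eqref{eq:ratioH} to the nondecreasing function $H(a)=\P(e^sau\notin K)$.
\item Pair $(2,3)$. Let $h(y)=\P_{\tilde r}(e^s\tilde ry/\|y\|\notin K)$. This function is homogeneous of degree zero and does not depend on the block. Hence $v_2(s)=\E h(g)$ and $v_3(s)=\E_gh(W^{1/2}g)=\E_ah(Ga)$. Apply Lemma~\ref{lem:var} and Chebyshev's inequality.
\item Pair $(3,4)$. Use \eqref{eq:Wnorm}.
\item Pair $(4,5)$. Use \eqref{eq:W} and Theorem~\ref{thm:comp}, which allows singular matrices.
\end{itemize}

By \eqref{eq:loc}, $v_5(\gamma/2-C\kappa)\le V_{Q_j}(K)\le v_5(\gamma/2+C\kappa)$. Also $v_0(s)=V_{P^{(s)}}(K)$. Running through \eqref{eq:chain} in both directions uses the pair $(2,3)$ at two deterministic values of $s$. The total failure probability is at most $0.02+0.01+0.02$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:pilot}}

\begin{proof}
Condition on the shape assertion, which we apply with failure probability $e^{-t}/2$, and rescale $\wh\Sigma$ so that $\lambda=1$. For the $n'=\lfloor n/3\rfloor$ observations in the third part, put $y_i=\wh\Sigma^{-1/2}(\xi_i-\mu_0)=r_iBu_i$. The singular values of $B=\wh\Sigma^{-1/2}\Sigma_0^{1/2}$ lie in $[e^{-\kappa},e^\kappa]$.

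The vectors $v_i=y_i/\|y_i\|$ are symmetric and satisfy $|\la v_i,b\ra|\le e^\kappa|\la u_i,B^\top b\ra|$. They are therefore sub-Gaussian with norm at most $C/\sqrt p$. The index set $J=\{i:r_i\le\rho\}$ is independent of the $u_i$. By the standard bounds for sub-Gaussian sample means and covariances, with probability at least $1-e^{-t}/2$,
\[
\Big\|\frac1{n'}\sum_iv_i\Big\|\le\frac{\kappa}{200\sqrt p},\qquad|J|\ge\frac{n'}3,\qquad
\Big\|\frac1{|J|}\sum_{i\in J}u_iu_i^\top\Big\|\le\frac5{4p}\le\frac58 .
\]
For small $\kappa$, the last bound gives $|J|^{-1}\sum_{i\in J}\la v_i,b\ra^2\le\frac34\|b\|^2$ for all $b$.

We have $\|y_i-b\|^2-(\|y_i\|-\la v_i,b\ra)^2=\|b\|^2-\la v_i,b\ra^2\ge0$. Factoring the left side shows that
\[
\|y_i-b\|-\|y_i\|\ge-\la v_i,b\ra+\frac{\|b\|^2-\la v_i,b\ra^2}{2(\|y_i\|+\|b\|)} .
\]
For $\|b\|\le\rho$, average over $i$ and keep the last term only for $i\in J$, where $\|y_i\|\le2\rho$:
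\[
\frac1{n'}\sum_i\big(\|y_i-b\|-\|y_i\|\big)\ge-\frac{\kappa\|b\|}{200\sqrt p}+\frac{\|b\|^2}{72\rho}.
\]
The right side is positive when $\|b\|=\kappa\rho/(2\sqrt p)$. The left side is convex and vanishes at $0$, so all its minimizers lie inside this sphere. Hence $\|\Sigma_0^{-1/2}(\wh\mu-\mu_0)\|\le e^\kappa\kappa\rho/(2\sqrt p)\le\kappa\rho/\sqrt p$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

\begin{proof}
The upper bound follows from Theorems~\ref{thm:unif}(i) and~\ref{thm:free}, which are proved below. If $p<C_1\ell$, then $p\le CL$, and Theorem~\ref{thm:unif} alone suffices.

For the lower bound, let $q=\min\{p,d\}-1$. Denote the first coordinate of $y\in\R^p$ by $y_0$ and the next $q$ coordinates by $y'$. Consider the program of type (C)
\[
\min\big\{z:\ x\in\R^q,\ \|x\|\le1,\ 1\le z\le Z,\ \P(|\xi_0|>\la x,\xi'\ra+z)\le\eps\big\}.
\]
The value of $Z$ plays no role. It may be taken so large that all instances below are feasible.

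Let $\xi=\zeta\Sigma^{1/2}g$, where $\Sigma=I+\theta vv^\top$, $0\le\theta\le1$, and $v$ is a unit vector in the $y'$ coordinates. The scalar $\zeta$ is independent of $g$. It equals $\Lambda$ with probability $w$, and $1/\Lambda$ otherwise. As $\Lambda\to\infty$, uniformly in $x$, $v$ and $s\in[0,1]$,
\begin{equation}\label{eq:wedge}
V_{P^{(s)}}(K_{x,1})\longrightarrow w\,\psi\big(\|x\|^2+\theta\la x,v\ra^2\big),\qquad
\psi(a)=1-\frac1\pi\arctan\sqrt a .
\end{equation}
Indeed, $\psi(a)=\P(|g_0|>\sqrt a\,g_1)$, and the density of $|g_0|-\sqrt a\,g_1$ is bounded uniformly in $a$. We take $\Lambda$ so large that the strict inequalities used below carry over from the limit.

\underline{The radial term.} Take $\theta=0$. Let $\psi_*=\min_x\psi(\|x\|^2)\in\{3/4,1\}$ and $w_\pm=e^{\pm2\gamma}\eps/\psi_*$. Under $w_-$ the benchmark value is $1$, so a successful rule returns $z=1$. Under $w_+$ no decision with $z=1$ is feasible. The rule thus tests $w_-$ against $w_+$ with both errors at most $\delta$.

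By data processing, the Kullback--Leibler divergence per observation is at most that between the two Bernoulli laws, which is at most $C\eps\gamma^2$. The Bretagnolle--Huber inequality \citep{Tsybakov} gives $2\delta\ge\frac12e^{-Cn\eps\gamma^2}$. Hence $n\ge ct/(\eps\gamma^2)$.

\underline{The dimension term.} By the previous bound we may assume that $q$ exceeds a large constant. The derivative of $\log\psi$ is negative and bounded away from zero on $[1,2]$. So if $\gamma_0$ is small, we can take $\theta=C\gamma\le1$ with $\psi(1+3\theta/4)\ge e^{3\gamma}\psi(1+\theta)$. Put $w=e^{-2\gamma}\eps/\psi(1+\theta)$.

By \eqref{eq:wedge}, the decision $(v,1)$ is feasible for the benchmark, and $(x,1)$ is infeasible under $P$ whenever $\la x,v\ra^2\le3/4$. Success therefore implies $\la\hat x,v\ra^2>3/4$.

Choose at least $e^{cq}$ unit vectors with pairwise inner products at most $1/2$ in absolute value. For two of them, $\la x,v\ra^2+\la x,v'\ra^2\le1+|\la v,v'\ra|\le3/2$. So a successful rule identifies $v$. The divergence of each law from the one with $\Sigma=I$ and the same $w$ is at most $\frac12(\theta-\log(1+\theta))\le\theta^2/4$. Fano's inequality gives $n\theta^2/4+\log2\ge(1-\delta)cq$, and so $n\ge cq/\gamma^2$.

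The larger of the two lower bounds is at least half their sum.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:product}}

\begin{proof}
Part (i). We use the minimum-volume ellipsoid problem. Let $\X$ consist of the symmetric matrices with $I\preceq X\preceq2I$, and let $f_0(X)=-\log\det X$ and $f(X,y)=y^\top Xy-1$. Draw $X_0$ uniformly from $\X$ and put $P=\EC(0,X_0^{-1},P_0)$. Here the radius equals $1$ with probability $61\eps$ and is otherwise uniform on $(0,1)$. Then $v(P,0)\le f_0(X_0)$.

Suppose that $X\ne X_0$ and $f_0(X)\le f_0(X_0)$. The matrix $H=X_0^{-1/2}XX_0^{-1/2}-I$ is nonzero, and $\tr H\ge0$ by the arithmetic--geometric mean inequality. The centered variable $D=g^\top Hg-\tr H$ satisfies $\E D^4\le15(\E D^2)^2$. By the Cauchy--Schwarz and H\"older inequalities,
\[
\P(u^\top Hu>0)\ge\P(D>0)\ge\frac{(\E|D|)^2}{4\,\E D^2}\ge\frac{(\E D^2)^2}{4\,\E D^4}\ge\frac1{60}.
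\]
Thus $V_P(K_X)\ge61\eps/60>\eps$. The rule must therefore return $X_0$ exactly.

Reveal to the rule which observations have radius $1$. By Markov's inequality, with probability at least $1/2$ there are fewer than $d$ of them. Condition on such a set of indices and on the internal randomness of the rule. The matrix $X_0$, the directions $\theta_i=\xi_i/\|\xi_i\|$ of these observations, and the remaining observations have a joint density with respect to a product of Lebesgue and surface measures.

Fix the directions and the remaining observations. The rule then sees $X_0$ only through the linear forms $\theta_i^\top X_0\theta_i=\|\xi_i\|^{-2}$, whose common kernel contains a line. On each parallel line the rule is correct for at most one $X_0$. By Fubini's theorem, it is correct with conditional probability zero. The average failure probability is at least $1/2$, so some $X_0$ has this failure probability or more.

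Part (ii). Let $\X=[0,1]^d$, $f_0=0$ and
\[
f(x,y)=\max_{i\le d}\max\{x_i|y_{2i-1}|,\ (1-x_i)|y_{2i}|\}.
\]
Draw $b$ uniformly from $\{0,1\}^d$. With probability $8\eps$, let $\xi$ be the coordinate vector $\pm e_{2i-1+b_i}$, with a uniform index $i$ and a uniform sign. Otherwise let $\xi=0$. Under every dilation, the violation probability of $x$ is $8\eps F$, where $F$ is the fraction of indices with $x_i\ne b_i$. Success requires $F\le1/8$; set $F=1$ if the rule abstains. Each index is unobserved with probability at least $1-8\eps n/d\ge0.9$. Hence $\E F\ge0.45$, and $\P(F>1/8)\ge(0.45-0.125)/0.875>1/3$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:comp}}

\begin{proof}
We can write $\Sigma_1=\Sigma_2^{1/2}B^2\Sigma_2^{1/2}$ with $\lambda^{-1}I\preceq B\preceq I$, taking $B$ to be the identity on the kernel of $\Sigma_2$. Condition on $r$, and replace $K$ by its preimage under $y\mapsto\mu+r\Sigma_2^{1/2}y$. It then suffices to prove
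\begin{equation}\label{eq:sphere}
\P(Bu\notin K)\le\lambda\,\P(u\notin K)
\end{equation}
for closed convex $K$ containing $0$. Write $B=e^{-H}$, where $0\preceq H\preceq(\log\lambda)I$.

Fix an integer $j\ge1$ and put
\[
\phi_s(y)=\exp\big(-j\operatorname{dist}(e^{-sH}y,K)^2\big),\qquad q(s)=\E\phi_s(u),\qquad0\le s\le1 .
\]
Each $\phi_s$ is continuously differentiable and log-concave, takes values in $(0,1]$, and equals $1$ at the origin. Differentiation gives $q'(s)=-\E\la\nabla\phi_s(u),Hu\ra$.

Fix $s$, and let $F(z)$ be the average of $\phi_s$ over the ball $z+\B$. By the divergence theorem,
\[
\nabla F(z)=p\,\E[\phi_s(z+u)u],\qquad\nabla^2F(z)=p\,\E[u\nabla\phi_s(z+u)^\top].
\]
In particular, $F$ is twice continuously differentiable and $-q'(s)=p^{-1}\tr(H\nabla^2F(0))$. As a convolution of log-concave functions, $F$ is log-concave \citep{Prekopa}. Hence $\nabla^2F\preceq\nabla F\,\nabla F^\top/F$, and
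\begin{equation}\label{eq:qprime}
-q'(s)\le(\log\lambda)\,\frac{p\,\|\E[\phi_s(u)u]\|^2}{F(0)} .
\end{equation}

The functions $1,\sqrt p\,u_1,\dots,\sqrt p\,u_p$ are orthonormal on the sphere. Bessel's inequality gives
\[
p\,\|\E[\phi_s(u)u]\|^2\le\E[\phi_s(u)^2]-q(s)^2\le q(s)(1-q(s)).
\]
Moreover, $\phi_s$ is nonincreasing along rays from the origin, so $F(0)\ge q(s)$. Inserting both bounds in \eqref{eq:qprime} yields $(1-q)'\le(\log\lambda)(1-q)$. Thus $1-q(1)\le\lambda(1-q(0))$. Letting $j\to\infty$ gives \eqref{eq:sphere} by dominated convergence.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:unif}}

\begin{proof}
By Proposition~\ref{prop:pilot}, the pilot estimator lies in $\mathcal U$ with probability at least $1-\delta/2$. The remaining assertions are invariant under affine maps, so take $\mu_0=0$ and $\Sigma_0=I$. Let $R_n$ be the empirical distribution of the true radii $r_i=\|\xi_i\|$, and put $P_n=\EC(0,I,R_n)$. We work on the event of Lemma~\ref{lem:ratio}, on which the argument is deterministic.

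Fix $(\mu,\Sigma)\in\mathcal U$, scaled so that $\lambda=1$, and write $\wh P=\wh P_{\mu,\Sigma}$. With $\beta=\kappa\bar r/\sqrt p$, the pseudo-radii $\hat r_i$ satisfy
\begin{equation}\label{eq:couple}
\hat r_i\le e^\kappa(r_i+\beta),\qquad r_i\le e^\kappa(\hat r_i+\beta).
\end{equation}
By \eqref{eq:ratio}, at least $2n/5$ indices have $r_i\ge\bar r$, and these have $\hat r_i\ge\bar r/2$. Hence for $0\le s\le1$, Lemma~\ref{lem:pert} applies to $\wh P^{(s)}$ and $P_n^{(s)}$ in either order, with $\rho=\bar r/2$ and with $20\kappa$ in place of $\kappa$.

\underline{Proof of (i).} For $K\ni0$, apply \eqref{eq:ratioH} to $H(a)=\P(e^sau\notin K)$. This gives
\begin{equation}\label{eq:PPn}
|V_{P_n^{(s)}}(K)-V_{P^{(s)}}(K)|\le\kappa\big(V_{P^{(s)}}(K)+\eps\big).
\end{equation}

Suppose that $V_{P^{(\gamma)}}(K)\le e^{-\gamma}\alpha$. Then $0\in K$, and \eqref{eq:PPn} gives $V_{P_n^{(\gamma)}}(K)\le e^{-\gamma+C\kappa}\alpha\le1/8$. By Lemma~\ref{lem:pert}(i), $V_{\wh P^{(\gamma/2)}}(K)\le e^{-\gamma+C\kappa}\alpha\le e^{-\gamma/2}\alpha$.

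Suppose next that $V_{\wh P^{(\gamma/2)}}(K)\le e^{-\gamma/2}\alpha$. Lemma~\ref{lem:pert}(i), in the other order, gives $V_{P_n}(K)\le e^{-\gamma/2+C\kappa}\alpha$. So $0\in K$, and \eqref{eq:PPn} gives $V_P(K)\le(V_{P_n}(K)+\kappa\eps)/(1-\kappa)\le\alpha$.

\underline{Proof of (ii).} Let $T$ be the $\lceil2\eps n\rceil$-th largest of the $r_i$. Then $R_n([T,\infty))\ge2\eps>R_n((T,\infty))$. By \eqref{eq:ratio}, $P_0([T,\infty))\ge\eps$ and $P_0((T,\infty))\le3\eps$. Also $T\ge\bar r$, since $\lceil2\eps n\rceil\le2n/5$. Let $P_{n,T}$ be $P_n$ with its radii capped at $T$.

The inequalities \eqref{eq:couple} pass to order statistics, and hence to the capped radii. So Lemma~\ref{lem:pert} applies as before to the dilations of $\widetilde P_{\mu,\Sigma}$ and $P_{n,T}$. It gives
\[
\E_{P_{n,T}}[h]\le e^{C\kappa}\E_Q[h],\qquad\E_Q[h]\le e^{C\kappa}\E_{P_{n,T}^{(\gamma)}}[h].
\]
The function $H(a)=\E h(e^sau)$ is even and convex, hence nondecreasing on $[0,\infty)$. Every nonempty superlevel set of $a\mapsto H(\min\{a,T\})$ contains $[T,\infty)$, and so has $P_0$-probability at least $\eps$. Integrating \eqref{eq:ratio} over these sets gives
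\[
\big|\E_{P_{n,T}^{(s)}}[h]-\E_{P_T^{(s)}}[h]\big|\le\kappa\,\E_{P_T^{(s)}}[h].
\]
Use this for $s=0$ and $s=\gamma$, together with $\E_{P_T^{(\gamma)}}[h]\le\E_{P^{(\gamma)}}[h]$, to obtain (ii).
\end{proof}

\subsection{Proof of Theorem~\ref{thm:free}}

\begin{proof}
The number of observations is at most $C(\ell+t/\eps)/\kappa^2+2kM$. Since $\ell\le CL$, this obeys the stated bound. Condition on good outcomes of Steps~1 and~2. The blocks, together with their scenarios, are then i.i.d. We again use coordinates with $\mu_0=0$ and $\Sigma_0=I$.

\underline{Step 1: one block and one set.} Let $K$ be a fixed closed convex set. We claim:
\begin{itemize}
\item[(a)] if $V_{P^{(\gamma)}}(K)\le e^{-\gamma}\eps$, a block accepts $K$ with probability at least $0.9$;
\item[(b)] if $V_P(K)>\eps$, a block accepts $K$ with probability at most $0.1$.
\end{itemize}

In case (a), Lemma~\ref{lem:block} gives $V_{Q_j}(K)\le e^{-3\gamma/4}\eps$ with probability at least $0.95$. The fraction of scenarios outside $K$ then has standard deviation at most $\sqrt{\eps/N}\le\kappa\eps$. Its mean is at least $c\gamma\eps$ below the acceptance threshold, so Chebyshev's inequality proves (a).

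In case (b), the empty set is never accepted, so assume $K\ne\emptyset$. We enlarge $K$ so that Lemma~\ref{lem:block} applies. The function $b\mapsto V_P(K+b\B)$ is nonincreasing and right-continuous, and tends to zero. Let $b_*>0$ be the least $b$ at which it is at most $\eps$. By Lemma~\ref{lem:ball}, $K_*=K+b_*\B$ contains $a\B$ for some $a>0$.

Put $\eta=\min\{b_*,a/2\}$ and $K'=K+(b_*-\eta)\B$. On the unit sphere, the support function of $K_*$ is at least $a$, and that of $K'$ is smaller by $\eta$. Hence $K_*\subset2K'$. We conclude that
\[
K\subset K',\qquad0\in K',\qquad V_P(K')>\eps,\qquad V_{P^{(-1)}}(K')\le V_P(K_*)\le\eps .
\]
By Lemma~\ref{lem:block}, $V_{Q_j}(K)\ge V_{Q_j}(K')\ge e^{-\gamma/4}\eps$ with probability at least $0.95$. The acceptance probability decreases in $V_{Q_j}(K)$. Chebyshev's inequality at the value $e^{-\gamma/4}\eps$ now proves (b).

\underline{Step 2: the cost.} The admissible set is a finite union of closed subsets of $\X$, so the algorithm returns a decision whenever this set is nonempty. Suppose that the benchmark program is feasible, and fix one of its minimizers. By (a) and Hoeffding's inequality, this minimizer is admissible except with probability $e^{-cM}\le\delta/4$. In that case $f_0(\hat x)\le v(P^{(\gamma)},e^{-\gamma}\eps)$.

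It remains to show that the algorithm returns an infeasible decision with probability at most $\delta/4$.

\underline{Step 3: feasibility in case (V).} Whether a block accepts $K_x$ depends only on which of its scenarios lie in $K_x$. By Sauer's lemma, the sets $K_x$ produce at most $(eMN/d)^d$ acceptance patterns on any $M$ blocks. If an infeasible $x$ is admissible, then by (b) its acceptance frequency exceeds its acceptance probability by at least $0.4$. The VC inequality bounds the probability that such an $x$ exists by
\begin{equation}\label{eq:union}
C(eMN/d)^de^{-cM}.
\end{equation}
Since $\log N\le3\ell$ and $M\ge C(d\ell+t)$, this is at most $\delta/4$.

\underline{Step 4: feasibility in case (C).} We use the support-constraint argument of \citet{CC}. Order the decisions lexicographically by $(f_0(x),\|x\|)$. For a set $J$ of scenario indices, let $x_J$ be the least decision in $\X$ that satisfies $f(x,y)\le0$ for all scenarios $y$ indexed by $J$. If such decisions exist, $x_J$ exists by compactness and is unique by convexity.

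Let $J$ index all scenarios satisfied by the returned decision $\hat x$. Every decision that satisfies them is admissible, so $\hat x=x_J$. The set $D$ of decisions strictly preceding $\hat x$ is convex, and it does not meet the intersection of the convex constraint sets indexed by $J$. By Helly's theorem, at most $d+1$ of these sets already have empty intersection. One of them is $D$, because the others contain $\hat x$. Hence $\hat x=x_{J'}$ for some $J'$ with $|J'|\le d$.

Now fix an index set $J'$ of size at most $d$. At least $M-d$ blocks contain none of its indices, and these blocks are independent of $x_{J'}$. If $x_{J'}$ is infeasible, each of them accepts $K_{x_{J'}}$ with conditional probability at most $0.1$, by (b). Admissibility requires at least $M/2-d\ge0.4M$ of them to accept, which has probability at most $e^{-cM}$. There are at most $(eMN/d)^d$ choices of $J'$, so the bound \eqref{eq:union} holds again.

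Adding the failure probability $\delta/2$ of Steps~1 and~2 of the algorithm to the two probabilities $\delta/4$ above completes the proof.
\end{proof}

\end{document}
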